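# A DERIVATIVE-FREE PROJECTION METHOD FOR CONVEX CONSTRAINED MONOTONE EQUATIONS WHEN ALMOST HALF OF THE FUNCTION VALUES ARE WRONG

Claude

*Autonomous unpublished manuscript*

**Abstract** The derivative-free RMIL method of Ibrahim, Isa, Usman, Abubakar and Abubakar (Thai Journal of Mathematics 18 (2020): 212–232) converges globally for Lipschitz monotone equations with convex constraints, provided that every function value is correct. We remove this proviso. An adversary may replace function values by arbitrary vectors, as long as the proportion of replaced values is eventually at most a known constant below $1/2$. For solvable continuous monotone equations, our projection method still converges to a solution. Under Lipschitz continuity its residual after $N$ evaluations is $o(N^{-1/2})$, and under an additional local error bound it decreases R-linearly. The constant $1/2$ is sharp. When the Lipschitz constant $L$, a bound $D$ on the distance to a solution and a bound $m$ on the number of wrong values are known, a feasible point with residual at most $\varepsilon\le LD/5$ is found with $2m+O(\kappa^2+\kappa\sqrt m)$ evaluations, where $\kappa=LD/\varepsilon$. In high dimension every deterministic method needs $2m+\kappa^2/24$.

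**MSC:** 47H05; 47J25; 65K15; 68Q25

**Keywords:** Nonlinear equations, Projection method, Corrupted evaluations, Global convergence, Evaluation complexity

## 1. Introduction

Large systems of monotone equations occur in equilibrium problems and in signal recovery. Derivative-free methods see such a system only through function values. These values may come from a long simulation or from unreliable hardware, and some of them can be entirely wrong without any warning. It is natural to ask how many wrong values a method can survive, and at what cost.

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. A mapping $F:\mathbb R^n\to\mathbb R^n$ is monotone if
$$(F(x)-F(y))^T(x-y)\ge0\qquad\forall x,y\in\mathbb R^n. \tag{1.1}$$
We study the problem
$$F(x)=0,\qquad x\in C, \tag{1.2}$$
and assume throughout that its solution set $C^*$ is nonempty.

Ibrahim et al. [1] combined the projection technique of Solodov and Svaiter [2] with the RMIL coefficient [3]. Their main result, Theorem 3.4, gives $\liminf_k\|F(x_k)\|=0$ for Lipschitz monotone $F$. They also state a linear rate under an error bound. Later methods of this type dispense with Lipschitz continuity and allow pseudomonotone mappings; see [4] and its references. Anderson acceleration has been added to them [5]. For Lipschitz monotone mappings, the standard residual estimate for projection and extragradient schemes has order $N^{-1/2}$; compare [6]. If polynomial dependence on $n$ is acceptable, ellipsoid methods solve the related variational inequalities at a cost polynomial in $\log(1/\varepsilon)$ [7].

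None of these analyses allows arbitrary errors. In the method of [1] with $C=\mathbb R^n$, one wrong value at the iterate and one at the trial point can send the next iterate arbitrarily far. Repeating every evaluation $2m+1$ times protects against $m$ errors. However, this multiplies the cost by $2m+1$, so the tolerated proportion of errors tends to zero with the target residual.

The closest earlier work that we know concerns other problems. Stoyanov and Webster [8] protect contractive fixed point iterations against random hardware faults by testing the increments. For online convex optimization with outliers, van Erven et al. [9] prove regret bounds with an additive term proportional to the number of outliers. At a fixed proportion of outliers, that term does not vanish on averaging. Binary search with lies is classical [10], and the threshold $1/2$ appears there when the proportion of lies is bounded in every initial segment [11].

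We prove the following for (1.2). In the first three statements, the proportion of wrong values is eventually at most a known constant below $1/2$. They concern one algorithm, which needs no constant of $F$.

* If $F$ is continuous and monotone, or only pseudomonotone, the whole sequence converges to a solution (Theorem 3.4).
* If $F$ is monotone and Lipschitz, the feasible point reported after $N$ evaluations has residual $o(N^{-1/2})$ (Theorem 3.5).
* If, in addition, a local error bound holds on $C$, its distance to $C^*$ decreases R-linearly in $N$ (Theorem 3.6).
* For Lipschitz monotone mappings with known constants, $m$ wrong values have an additive cost with leading term $2m$. The factor $2$ and the threshold $1/2$ cannot be improved by deterministic methods (Theorems 4.1 and 4.2).

The substance lies in the rates, since convergence alone can be obtained by exponentially slow voting. To our knowledge, no earlier method for (1.2) keeps these rates under a positive proportion of adversarial errors.

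The main idea is to use an iteration whose analysis needs inequalities only between evaluations that are close in time. These inequalities can be checked during the run. A violated one identifies two values of which at least one is wrong, and both can be removed with little loss of other work.

Several ingredients are borrowed. Cancellation in pairs comes from the majority algorithm of Boyer and Moore [12], and backtracking from noisy search [13]. The inner iteration and its potential function are those of Lee and Kim [14], following Yoon and Ryu [15]. The outer step and its acceptance test come from the hybrid projection-proximal method [16]. The RMIL step of [1] serves as a fallback.

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 bounds the worst-case cost from both sides, and Section 5 concludes.

## 2. Algorithm

We write $\|\cdot\|$ for the Euclidean norm and $P_C$ for the projection onto $C$. An evaluation at $x$ returns a vector, which is *exact* if it equals $F(x)$ and *wrong* otherwise. The wrong vectors and their timing may be chosen adaptively, with full knowledge of the algorithm. All other operations are exact. Let $m(N)$ be the number of wrong values among the first $N$ evaluations.

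**Assumption 2.1.** An integer $b\ge1$ is known such that $m(N)\le\frac{b}{2b+3}N$ for all sufficiently large $N$.

A bound $m(N)\le\rho N$ with $\rho<1/2$ is covered by any $b\ge3\rho/(1-2\rho)$. The time from which the bound holds need not be known.

**Assumption 2.2.** $F$ is continuous, and $F(x)^T(x-x^*)\ge0$ for all $x\in\mathbb R^n$ and $x^*\in C^*$.

**Assumption 2.3.** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.4.** For each $\bar x\in C^*$ there are $\gamma,r_0>0$ such that $\operatorname{dist}(x,C^*)\le\gamma\|F(x)\|$ whenever $x\in C$ and $\|x-\bar x\|\le r_0$.

Assumption 2.2 holds for continuous pseudomonotone mappings, and in particular under Assumption 2.3. The error bound of [1], with a positive constant, implies Assumption 2.4, because $\|F\|^2\le\|F\|$ near a solution.

For $\lambda>0$ put
$$G_\lambda(x)=F(x)+\lambda(x-P_C(x)).$$
The mapping $I-P_C$ is monotone and nonexpansive, and $(x-P_C(x))^T(x-y)\ge\operatorname{dist}(x,C)^2$ for $y\in C$. Hence Assumption 2.2 gives
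$$G_\lambda(x)^T(x-x^*)\ge\lambda\operatorname{dist}(x,C)^2\qquad\forall x^*\in C^*, \tag{2.1}$$
and Assumption 2.3 gives
$$\|F(P_C(x))\|\le\|G_\lambda(x)\|+(\lambda+L)\operatorname{dist}(x,C). \tag{2.2}$$

### Checked computations

A *script* is a finite computation with positions $1,\dots,J$, each of which is to receive a value. It is specified as follows.

* Position $j$ has a query point, determined by the values at positions $1,\dots,j-1$.
* Position $j$ has an ordered list of tests, which depend on the values at positions $1,\dots,j$. Each test names a *partner* position $i<j$.
* Each position $j<J$ has an integer weight $w_j\ge1$. The total weight is denoted by $W$.

We require
$$\sum_{i<l<j}w_l\le\frac{w_i}{b}\qquad\text{whenever $i$ is the partner of a test of $j$.} \tag{2.3}$$
Order all tests first by position and then by their place in the list. The script is *sound* if a test is never the first to fail when the values at its position and at its partner are both exact. All other values may be wrong in this definition.

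**Procedure 2.5.** Running a script with an integer tolerance $M\ge0$.

Keep a stack of positions $1,\dots,j$, initially empty, and a counter $c=0$. Each position on the stack holds one or more copies of a single value. A position $i<J$ becomes *complete* when it holds $w_i$ copies, and stays complete until it leaves the stack. Position $J$ is never complete. Let $c_J$ be the number of copies at $J$, with $c_J=0$ if $J$ is absent. While $c+c_J\le M$, do the following.

**(a)** If the stack has an incomplete top position $j$, evaluate at its query point. If the answer equals the stored value, add it as a copy. Otherwise cancel it against $j$.

**(b)** If not, evaluate at the query point of position $j+1$. If the answer passes all tests of that position, push the position with one copy. Otherwise cancel the answer against the partner of the first failed test.

To *cancel* an answer against $i$, throw it away together with one copy at $i$, and increase $c$ by one. If no copy remains at $i$, remove $i$ and all higher positions from the stack, discarding their copies.

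When the loop ends, return the query point and the value of position $J$ if $c_J>0$. Otherwise return failure.

**Lemma 2.6.** *Procedure 2.5 always stops within $W+(2+1/b)M+1$ evaluations. A returned value is the last of a sequence of values that passes all tests. If the script is sound and at most $M$ answers are wrong, the procedure does not fail, and the returned value is exact.*

*Proof.* The value at a position cannot change while a higher position is on the stack. So the values on the stack always pass all their tests.

Every answer is on the stack, belongs to one of the $c$ cancelled pairs, or has been discarded. Copies are discarded only in case (b), when a partner $i$ loses its last copy. A position $l<J$ never holds more than $w_l$ copies, so by (2.3) at most $w_i/b$ copies are discarded on that occasion. Position $i$ was complete, so it has taken part in at least $w_i$ cancellations since it was last pushed. These sets of cancellations are disjoint for different occasions. Hence at most $c/b$ copies are discarded in total.

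While $c+c_J\le M$, the number of evaluations made is therefore at most
$$W+c_J+2c+c/b\le W+(2+1/b)M.$$
This proves the bound.

Now let the script be sound, with at most $M$ wrong answers. Each cancelled pair contains a wrong answer: in case (a) the two answers differ at the same point, and in case (b) this follows from soundness. Thus $c\le M$, and so $c_J>0$ at the end. If the value at $J$ were wrong, there would be at least $c+c_J>M$ wrong answers. ∎

We use three scripts. A value for $F(x)$ is converted into a value for $G_\lambda(x)$, or for the mapping $H$ below, by adding the known terms.

**The vote at $x$** has one position, with query point $x$, and no tests. It is always sound. If it fails, we read its result as the zero vector.

**The anchored script $\mathcal A(a,\lambda,\mu,K)$** has an anchor $a\in\mathbb R^n$, parameters $\lambda>0$ and $\mu\ge0$, and an integer $K\ge1$. Put
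$$H(x)=G_\lambda(x)+\mu(x-a),\qquad t=\frac1{2\lambda+\mu}.$$
The query points are $q_0,p_1,q_1,\dots,q_{K-1},p_K$, in this order. Let $\tilde h_i$ and $h_i$ be the values obtained for $H(q_i)$ and $H(p_i)$. With $p_0=a$ and $h_0=0$, set
$$q_i=p_i+\frac{a-p_i}{i+1}-\frac{i}{i+1}\,t\,h_i,\qquad p_{i+1}=p_i+\frac{a-p_i}{i+1}-t\,\tilde h_i. \tag{2.4}$$
The position of $p_{i+1}$ has the tests
$$t\|h_{i+1}-\tilde h_i\|\le\|p_{i+1}-q_i\|\qquad(\text{partner }q_i), \tag{2.5}$$
$$(h_{i+1}-h_i)^T(p_{i+1}-p_i)\ge0\qquad(\text{partner }p_i,\text{ only for }i\ge1). \tag{2.6}$$
Each $q_i$ has weight $1$, and each $p_i$ with $1\le i<K$ has weight $b$. Then (2.3) holds and $W<(b+1)K$.

**The restart script $\mathcal R(a_0,\ell,\delta,B)$** has $\delta>0$ and integers $\ell,B\ge1$. It consists of $B$ consecutive blocks. With $K=108\ell^3$, block $r$ is $\mathcal A(a_{r-1},\ell,12\ell/K,K)$, and $a_r$ is its last query point. The last position of block $r$ receives one further test, placed last in its list:
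$$\|a_r-a_{r-1}\|\le2^{-r}\delta. \tag{2.7}$$
For $r\ge2$ its partner is the last position of block $r-1$. For $r=1$ it is the immediately preceding position. For $r<B$, the last position of block $r$ has weight $b(b+1)K$. Then (2.3) holds and $W<108(b+1)^2\ell^3B$.

### The method

Let $f$ be a value for $F(x_k)$, and let $(\hat f,\hat d)$ be the pair stored at the previous RMIL step. The direction of [1], with descent constant $1$, is
$$d=-\Big(1+\frac{\|f-\hat f\|}{\|\hat d\|}\Big)f+\frac{f^T(f-\hat f)}{\|\hat d\|^2}\,\hat d. \tag{2.8}$$
We take $d=-f$ if no pair has been stored. The Cauchy–Schwarz inequality gives
$$f^Td\le-\|f\|^2,\qquad\|f\|\le\|d\|\le\Big(1+\frac{2\|f-\hat f\|}{\|\hat d\|}\Big)\|f\|. \tag{2.9}$$

**Algorithm 2.7.**

**Input.** Choose $x_0\in C$, $\sigma>0$, $\varpi\in(0,2)$ and $b$ as in Assumption 2.1. Set $\lambda=\ell=1$ and $k=0$. Number all calls of Procedure 2.5, votes included, by $j=1,2,\dots$. Call $j$ has *size* $S_j=(2b+3)^j$ and tolerance $M=bS_j$. In each step, $S$ is the size of the next call.

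**Step 1.** Put $K=\lfloor S/(b+1)\rfloor$ and $\mu=12\lambda/K$, and run $\mathcal A(x_k,\lambda,\mu,K)$. If it returns a point $z$, vote at $z$, and let $g$ be the resulting value for $G_\lambda(z)$. If
$$\|g+\mu(z-a)\|\le\tfrac{\mu}{2}\|z-a\| \tag{2.10}$$
holds with $a=x_k$, set $z_k=z$ and $g_k=g$, and go to Step 2. In all other cases double $\lambda$ and go to Step 3.

**Step 2.** Put $u_k=P_C(z_k)$, $\delta=S^{-2/3}$ and $B=\lfloor S/(108(b+1)^2\ell^3)\rfloor$. If $B=0$, go to Step 4. Run $\mathcal R(z_k,\ell,\delta,B)$. If it returns a point $a_B$, and a vote at $a_B$ reproduces the returned value, replace $u_k$ by $P_C(a_B)$. Otherwise double $\ell$. Go to Step 4.

**Step 3.** Put $u_k=x_k$. For $\tau=1,\frac12,\frac14,\dots$, do the following. Vote at $x_k$, obtaining $f$. If $f=0$, set $z_k=x_k$ and $g_k=0$, and go to Step 4. Otherwise form $d$ by (2.8) and vote at $z=x_k+\tau d$, obtaining a value $g$ for $F(z)$. If
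$$-g^Td\ge\sigma\tau\|d\|^2, \tag{2.11}$$
store $(f,d)$, set $z_k=z$ and $g_k=g$, and go to Step 4.

**Step 4.** Report $u_k$ and compute
$$x_{k+1}=P_C[x_k-\varpi\xi_kg_k],\qquad\xi_k=\frac{g_k^T(x_k-z_k)}{\|g_k\|^2},$$
with $\xi_k=0$ if $g_k=0$. Increase $k$ by one and return to Step 1.

We call an iteration *accepted* if it passes through Step 2. We write $u(N)\in C$ for the last point reported within the first $N$ evaluations, with $u(N)=x_0$ before the first report.

## 3. Convergence Analysis

A call is *reliable* if the number of wrong answers in it is at most its tolerance. By Lemma 2.6, reliable votes are exact.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, all but finitely many calls are reliable, and every iteration of Algorithm 2.7 terminates.*

*Proof.* The script of call $j$ has $W\le S_j-1$. By Lemma 2.6, the call uses at most $(2b+2)S_j=S_{j+1}-S_j$ evaluations. Hence the total number $N$ of evaluations at its end satisfies
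$$j\le N<S_{j+1}. \tag{3.1}$$
For large $j$, Assumption 2.1 gives $m(N)\le bS_{j+1}/(2b+3)=bS_j$. So the call is reliable.

Suppose that the loop in Step 3 does not end. Its votes are eventually exact, so eventually $f=F(x_k)\ne0$ and $d$ is fixed. As $\tau\to0$, the left side of (2.11) tends to $-F(x_k)^Td>0$ and the right side tends to $0$. This is a contradiction. ∎

The next lemma is the reason why undetected wrong values do no harm. Its inequalities follow from the tests alone, whether or not the values are exact.

**Lemma 3.2.** *Under Assumption 2.3, the script $\mathcal A(a,\lambda,\mu,K)$ is sound if $\lambda\ge L$. For any $F$ and $\lambda$, values that pass all its tests satisfy*
$$h_K^T(a-p_K)\ge\frac{tK}{2}\|h_K\|^2. \tag{3.2}$$
*If also $K\ge12$ and $\mu=12\lambda/K$, then (2.10) holds for $z=p_K$ and $g=h_K-\mu(z-a)$.*

*Proof.* If $\lambda\ge L$, then $H$ is monotone and $(1/t)$-Lipschitz. So each of (2.5) and (2.6) holds whenever its two values are exact.

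Put $V_i=\frac{ti^2}{2}\|h_i\|^2+i\,h_i^T(p_i-a)$ and $\Delta=p_{i+1}-p_i$. By (2.4),
$$(i+1)\Delta=a-p_i-(i+1)t\tilde h_i,\qquad i\Delta=a-p_{i+1}-(i+1)t\tilde h_i.$$
Therefore
$$i(i+1)(h_{i+1}-h_i)^T\Delta=i\,h_i^T(p_i-a)-(i+1)h_{i+1}^T(p_{i+1}-a)+t(i+1)\,\tilde h_i^T\big(ih_i-(i+1)h_{i+1}\big).$$
The left side is nonnegative, by (2.6) if $i\ge1$ and trivially if $i=0$.

Next, $(i+1)(p_{i+1}-q_i)=-t\big((i+1)\tilde h_i-ih_i\big)$. So (2.5) gives
$$\begin{aligned}0&\le\frac t2\Big(\|(i+1)\tilde h_i-ih_i\|^2-(i+1)^2\|h_{i+1}-\tilde h_i\|^2\Big)\\&=\frac t2\Big(i^2\|h_i\|^2-(i+1)^2\|h_{i+1}\|^2\Big)-t(i+1)\,\tilde h_i^T\big(ih_i-(i+1)h_{i+1}\big).\end{aligned}$$
Adding the two relations yields $V_{i+1}\le V_i$. Hence $V_K\le V_0=0$, which is (3.2).

If $K\ge12$ and $\mu=12\lambda/K$, then $t\ge1/(3\lambda)$. By (3.2),
$$\|h_K\|\le\frac{2}{tK}\|z-a\|\le\frac\mu2\|z-a\|.\qquad∎$$

We record the consequences of (2.10). It implies that $g=0$ if and only if $z=a$, and that
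$$\|g\|\le\frac{3\mu}{2}\|a-z\|,\qquad g^T(a-z)\ge\frac\mu2\|a-z\|^2\ge\frac13\|g\|\,\|a-z\|. \tag{3.3}$$
If moreover $g=G_\lambda(z)$, then (2.1) gives $g^T(a-x^*)\ge g^T(a-z)$ for all $x^*\in C^*$. Hence
$$\|a-z\|\le3\operatorname{dist}(a,C^*). \tag{3.4}$$

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold, and put $e_k=\xi_k\|g_k\|$. There is $k_0$ such that*
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\varpi(2-\varpi)e_k^2\qquad\forall k\ge k_0,\ x^*\in C^*. \tag{3.5}$$
*Consequently $\{x_k\}$ is bounded, $e_k\to0$, and $\|x_k-z_k\|\to0$ along the accepted iterations.*

*Proof.* Choose $k_0$ so that all calls from iteration $k_0$ on are reliable. For $k\ge k_0$, the vector $g_k$ equals $G_\lambda(z_k)$ or $F(z_k)$, so $g_k^T(z_k-x^*)\ge0$. Thus $g_k^T(x_k-x^*)\ge\xi_k\|g_k\|^2$. Also $\xi_k\ge0$, by (3.3) or (2.11). Since $P_C$ is nonexpansive,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\varpi\xi_k\,g_k^T(x_k-x^*)+\varpi^2\xi_k^2\|g_k\|^2,$$
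and (3.5) follows. Summation gives $\sum e_k^2<\infty$. In an accepted iteration, $\|x_k-z_k\|\le3e_k$ by (3.3). ∎

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, the sequences $\{x_k\}$ and $\{u(N)\}$ converge to the same point $\bar x\in C^*$.*

*Proof.* We first show that some cluster point of $\{x_k\}$ is a solution.

Suppose that all but finitely many iterations are accepted. Then $\lambda$ is eventually constant. Lemma 3.3 and (3.3) give $x_k-z_k\to0$ and $G_\lambda(z_k)\to0$. Every cluster point of $\{x_k\}$ is therefore a zero of $G_\lambda$ in $C$, and hence lies in $C^*$.

Suppose instead that Step 3 is used for an infinite set $\mathcal K$ of indices. We follow the standard line search argument. Assume that $\|F(x_k)\|\ge\eta>0$ for all large $k\in\mathcal K$, and let $d_k$ and $\tau_k$ be the final direction and step size of iteration $k$. By (2.9), $\|d_k\|\ge\eta$ for large $k\in\mathcal K$. Since $\{F(x_k)\}$ is bounded, the upper bound in (2.9) then shows that $\{d_k\}$ is bounded on $\mathcal K$. So are $\{z_k\}$ and $\{F(z_k)\}$. By (2.11),
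$$e_k\ge\frac{\sigma\tau_k^2\|d_k\|^2}{\|F(z_k)\|},$$
and hence $\tau_k\to0$ on $\mathcal K$. For large $k\in\mathcal K$ the trial step $2\tau_k$ was therefore rejected:
$$-F(x_k+2\tau_kd_k)^Td_k<2\sigma\tau_k\|d_k\|^2.$$
Since $F$ is uniformly continuous on bounded sets, $\limsup_{k\in\mathcal K}(-F(x_k)^Td_k)\le0$. This contradicts $-F(x_k)^Td_k\ge\eta^2$. Thus $\liminf_k\|F(x_k)\|=0$, and again some cluster point lies in $C^*$.

Let $\bar x\in C^*$ be such a cluster point. By (3.5), $\|x_k-\bar x\|$ is eventually nonincreasing, so $x_k\to\bar x$. In Step 3 we have $u_k=x_k$. In an accepted iteration, (2.7) gives
$$\|u_k-P_C(z_k)\|\le\delta, \tag{3.6}$$
so $\|u_k-x_k\|\le\delta+\|z_k-x_k\|\to0$. ∎

**Theorem 3.5.** *Under Assumptions 2.1 and 2.3,*
$$\|F(u(N))\|=o(N^{-1/2}).$$

*Proof.* Suppose that $\lambda\ge L$, that $K\ge12$, and that both calls in Step 1 are reliable. By Lemmas 2.6 and 3.2, the anchored script returns an exact value satisfying (2.10), and the vote reproduces it. The iteration is then accepted. Since $\lambda$ doubles at every other kind of iteration, all but finitely many iterations are accepted, and $\lambda$ is eventually constant.

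Let $s_k$ be the size of the first call of iteration $k$. An accepted iteration makes at most four calls. If $k$ is large and $u_k$ is the last point reported within $N$ evaluations, then iteration $k+1$ is not yet finished, so (3.1) gives
$$N<(2b+3)^8s_k. \tag{3.7}$$

By (3.3) and Lemma 3.3, for large $k$,
$$\|G_\lambda(z_k)\|\le\frac{18\lambda}{\lfloor s_k/(b+1)\rfloor}\|x_k-z_k\|=o(s_k^{-1}). \tag{3.8}$$
Since $\{z_k\}$ is bounded, (2.1) gives $\operatorname{dist}(z_k,C)=o(s_k^{-1/2})$. Then (2.2) gives $\|F(P_C(z_k))\|=o(s_k^{-1/2})$. By (3.6), passing to $u_k$ changes the residual by at most $Ls_k^{-2/3}$. The claim now follows from (3.7). ∎

**Theorem 3.6.** *Under Assumptions 2.1, 2.3 and 2.4, there is $\theta\in(0,1)$ such that, for all large $N$,*
$$\operatorname{dist}(u(N),C^*)\le\theta^N,\qquad\|F(u(N))\|\le L\theta^N.$$

*Proof.* Let $\bar x$ be the limit in Theorem 3.4, and take $\gamma$ and $r_0$ from Assumption 2.4.

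We first transfer the error bound to $G_\nu$ for any $\nu\ge1$. Let $\|x-\bar x\|\le r_0$, so that also $\|P_C(x)-\bar x\|\le r_0$. Put $s=\operatorname{dist}(x,C^*)$, $\omega=\|G_\nu(x)\|$ and $A=1+\gamma+\gamma L$. By (2.1), $\nu\operatorname{dist}(x,C)\le\sqrt{\nu\omega s}$. Together with (2.2), this gives
$$s\le\operatorname{dist}(x,C)+\gamma\|F(P_C(x))\|\le\gamma\omega+A\sqrt{\nu\omega s}\le\gamma\omega+\frac s2+\frac{A^2\nu\omega}{2}.$$
Hence, with $\Gamma=2\gamma+A^2$,
$$\operatorname{dist}(x,C^*)\le\Gamma\nu\|G_\nu(x)\|\qquad(\nu\ge1,\ \|x-\bar x\|\le r_0). \tag{3.9}$$

Consider Step 2 for large $k$. Its radius $\delta$ is a fixed multiple of $s_k^{-2/3}$, and $z_k\to\bar x$. So the ball of radius $\delta$ about $a_0=z_k$ lies in the region where (3.9) holds. By (3.8) and (3.9), we also have $\operatorname{dist}(a_0,C^*)\le\delta/6$. How large $k$ must be for these two facts does not depend on $\ell$.

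We claim that the restart script is then sound if $\ell\ge\max\{L,\Gamma\}$. Lemma 3.2 covers the tests (2.5) and (2.6). Consider the test (2.7) of block $r$. Suppose that all earlier tests are passed, and that the values at its position and its partner are exact. Let $g^{(i)}$ be the value obtained for $G_\ell(a_i)$. Each block has $\mu=1/(9\ell^2)$, so Lemma 3.2 and (3.3) give
$$\|g^{(i)}\|\le\frac{\|a_i-a_{i-1}\|}{6\ell^2}\qquad(1\le i\le r). \tag{3.10}$$
If $r\ge2$, then $g^{(r-1)}$ is exact, and the earlier tests (2.7) give $\|a_{r-1}-a_0\|\le\delta$. By (3.9) and (3.10),
$$\operatorname{dist}(a_{r-1},C^*)\le\frac{\Gamma}{6\ell}\|a_{r-1}-a_{r-2}\|\le\frac{2^{-(r-1)}\delta}{6}.$$
For $r=1$ the resulting bound was shown above. Since $g^{(r)}$ is exact, (3.4) gives
$$\|a_r-a_{r-1}\|\le3\operatorname{dist}(a_{r-1},C^*)\le2^{-r}\delta.$$
This proves the claim.

By Lemma 2.6, $\ell$ is not doubled at a large $k$ once $\ell\ge\max\{L,\Gamma\}$. So $\ell$ is eventually constant, and there is $\beta>0$ with $B\ge\beta s_k$ for large $k$. For such $k$, Step 2 sets $u_k=P_C(a_B)$, and the vote shows that $g^{(B)}$ is exact. All tests were passed, so (3.10) holds for $i=B$, whatever the final value of $\ell$ is. With (2.7), (3.9) and $C^*\subset C$, we obtain
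$$\operatorname{dist}(u_k,C^*)\le\operatorname{dist}(a_B,C^*)\le\Gamma\,2^{-B}\le\Gamma\,2^{-\beta s_k}.$$
Now (3.7) gives the first assertion, and Lipschitz continuity gives the second. ∎

**Remark 3.7.** If no bound on the proportion of errors is known, use $b=j$ in call $j$, with $S_1=5$ and $S_{j+1}=(2j+3)S_j$. Then (3.1) still holds, and the calls are eventually reliable whenever $\limsup_N m(N)/N<1/2$. So Theorem 3.4 holds under this condition, with the same proof.

## 4. Worst-Case Cost

We now fix a bound $m$ on the total number of wrong values and give bounds that are not asymptotic.

**Theorem 4.1.** *Let Assumption 2.3 hold with $L>0$ known, and let $\operatorname{dist}(x_0,C^*)\le D$. Suppose that at most $m$ values are wrong, with $m$ known. For every integer $K\ge1$, a deterministic method using at most*
$$2m+2\sqrt{mK}+2K$$
*evaluations returns $u\in C$ with $\|F(u)\|\le6LD/\sqrt K$. If $C=\mathbb R^n$, then $\|F(u)\|\le4LD/K$.*

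*Proof.* Take $b=\lfloor\sqrt{m/K}\rfloor+1$ and run $\mathcal A(x_0,L,0,K)$ with tolerance $m$. By Lemma 2.6, the number of evaluations is at most
$$(b+1)K+2m+m/b\le2m+2\sqrt{mK}+2K.$$
The script is sound, so it returns a point $z$ and the exact value $g=G_L(z)$. Here $t=1/(2L)$. Adding (3.2) to (2.1), with $x^*$ a solution nearest to $x_0$, gives
$$L\operatorname{dist}(z,C)^2+\frac{K}{4L}\|g\|^2\le g^T(x_0-x^*)\le D\|g\|.$$
Hence $\|g\|\le4LD/K$. Maximizing $D\|g\|-K\|g\|^2/(4L)$ over $\|g\|$ gives $\operatorname{dist}(z,C)\le D/\sqrt K$. Put $u=P_C(z)$ and apply (2.2). ∎

The lower bound below uses a resisting oracle with a shift operator, a classical device [17, 18]. We add one coordinate that turns the distance to the solution into a residual on $C$.

**Theorem 4.2.** *(i) Let $L,D>0$, let $m\ge0$ and $k\ge1$ be integers, and let $n\ge3k+1$. Put $C=\mathbb R^{n-1}\times\{0\}$ and $x_0=0$. Consider a deterministic method that makes at most $2m+k$ evaluations, anywhere in $\mathbb R^n$, and returns $u\in C$. There are a mapping $F$ satisfying Assumption 2.3 with $\operatorname{dist}(x_0,C^*)\le D$, and answers of which at most $m$ are wrong, such that*
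$$\|F(u)\|\ge\frac{LD}{\sqrt{24k}}.$$

*(ii) If $m(N)\le\lceil N/2\rceil$ is all that is assumed about the errors, no method guarantees $\|F(u(N))\|\to0$ under Assumptions 2.3 and 2.4.*

*Proof.* (i) Write points as $(y,s)\in\mathbb R^{n-1}\times\mathbb R$, and let $q=\sqrt{1-1/(2k)}$. For orthonormal $v_1,\dots,v_{2k}\in\mathbb R^{n-1}$, put $y^*=\alpha\sum_{i=1}^{2k}q^{i-1}v_i$, where $\alpha>0$ is chosen so that $\|y^*\|=D$. Define
$$T(y,s)=\Big(\alpha v_1+q\sum_{i=1}^{2k-1}(v_i^Ty)\,v_{i+1},\ \ \frac{\|y-y^*\|}{\sqrt{2k}}\Big),\qquad F=\frac L2(I-T).$$
Since $q^2+1/(2k)=1$, the mapping $T$ is nonexpansive. So $F$ is monotone and $L$-Lipschitz. Moreover $F(y^*,0)=0$, and the last coordinate shows that
$$\|F(y,0)\|\ge\frac{L\|y-y^*\|}{2\sqrt{2k}}. \tag{4.1}$$

Let $(y_i,s_i)$ be the $i$-th query. For $i\le k$, choose $v_i$ after seeing this query, orthogonal to $y_1,\dots,y_i$ and to $v_1,\dots,v_{i-1}$. After $k$ queries, complete the orthonormal family with $v_{k+1},\dots,v_{2k}$ orthogonal to $y_1,\dots,y_k$. This is possible because $n-1\ge3k$. Since $v_j^Ty_i=0$ for $i\le k$ and $j\ge i$, the value $F(y_i,s_i)$ depends only on the query and on $v_1,\dots,v_i$. So the first $k$ queries can be answered exactly.

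Call this mapping $F_+$. Let $F_-$ be obtained by changing the signs of $v_{k+1},\dots,v_{2k}$. The first $k$ answers are exact for both mappings. Answer the next $m$ queries with $F_+$ and any remaining queries with $F_-$. For each of the two mappings, at most $m$ answers are wrong.

Since $q^{2k}\ge1/2$, the corresponding solutions satisfy
$$\|y_+^*-y_-^*\|^2=4D^2\frac{q^{2k}}{1+q^{2k}}\ge\frac{4D^2}{3}.$$
The output is therefore at distance at least $D/\sqrt3$ from one of them, and (4.1) gives the claim.

(ii) Take $C=\mathbb R^n$ and $F_\pm(x)=x\mp v$ with $\|v\|=1$. Answer alternately with $F_+$ and $F_-$. Then $m(N)\le\lceil N/2\rceil$ for both mappings, while $\|F_+(u)\|+\|F_-(u)\|\ge2$ for every $u$. ∎

Let $N^*$ be the least number of evaluations with which a deterministic method, knowing $L$, $D$ and $m$, can guarantee a feasible point with residual at most $\varepsilon$, for every dimension and every $C$. Let $\kappa=LD/\varepsilon\ge5$. Theorem 4.2(i) with $k=\max\{N^*-2m,1\}$ gives $k\ge\kappa^2/24>1$. Together with Theorem 4.1, this yields
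$$2m+\frac{\kappa^2}{24}\le N^*\le2m+2\sqrt{mK}+2K,\qquad K=\lceil36\kappa^2\rceil.$$
Thus $N^*$ has order $m+\kappa^2$, whereas repeating every evaluation costs order $(m+1)\kappa^2$. Also $N^*/(2m)\to1$ as $m/\kappa^2\to\infty$.

## 5. Conclusion

We have extended the global convergence theorem of [1], with a modified algorithm, to function values of which any known proportion below one half may be arbitrary. For Lipschitz monotone mappings the residual is still $o(N^{-1/2})$, and it decreases R-linearly under a local error bound. The threshold $1/2$ is sharp, and in high dimension the deterministic worst-case cost has order $m+(LD/\varepsilon)^2$.

The results are theoretical, and we report no numerical experiments. Correct values are assumed to be exact, and the stack makes the storage grow with the length of a call, unlike in [1]. We do not know whether a bounded number of stored vectors suffices, or whether the term $\sqrt{mK}$ in Theorem 4.1 is necessary.

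## References

[1] A.H. Ibrahim, G.A. Isa, H. Usman, J. Abubakar, A.B. Abubakar, Derivative-free RMIL conjugate gradient method for convex constrained equations, Thai Journal of Mathematics 18(1)(2020) 212–232.

[2] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Springer (1998) 355–369.

[3] M. Rivaie, M. Mamat, L.W. June, I. Mohd, A new class of nonlinear conjugate gradient coefficients with global convergence properties, Applied Mathematics and Computation 218(22)(2012) 11323–11332.

[4] K. Hamiss, M. Alshahrani, M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570 (2026).

[5] J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924 (2024).

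[6] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM Journal on Optimization 20(6)(2010) 2755–2787.

[7] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

[8] M. Stoyanov, C. Webster, Numerical analysis of fixed point algorithms in the presence of hardware faults, SIAM Journal on Scientific Computing 37(5)(2015) C532–C553.

[9] T. van Erven, S. Sachs, W.M. Koolen, W. Kotłowski, Robust online convex optimization in the presence of outliers, Conference on Learning Theory (2021).

[10] R.L. Rivest, A.R. Meyer, D.J. Kleitman, K. Winklmann, J. Spencer, Coping with errors in binary search procedures, Journal of Computer and System Sciences 20(3)(1980) 396–404.

[11] J. Spencer, P. Winkler, Three thresholds for a liar, Combinatorics, Probability and Computing 1(1)(1992) 81–93.

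[12] R.S. Boyer, J.S. Moore, MJRTY: a fast majority vote algorithm, in Automated Reasoning: Essays in Honor of Woody Bledsoe, Kluwer (1991) 105–117.

[13] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM Journal on Computing 23(5)(1994) 1001–1018.

[14] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, Advances in Neural Information Processing Systems 34 (2021).

[15] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, International Conference on Machine Learning (2021).

[16] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, Journal of Convex Analysis 6(1)(1999) 59–70.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).

[18] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, International Conference on Machine Learning (2022).
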